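# PERTURBED LABELS: A SHORT PROOF OF THE CALIBRATION BOUND FOR FOVEAL SEARCH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A sequential test can reuse its labels to learn how cheap proxy signals should be combined. But learning adds variance, and the test stops at a time that depends on those same labels. The main theorem on Foveal Search bounds the added variance by a quantity logarithmic in corpus size. We give a three-step proof with the original constants. It views each sample fit as a least-squares fit to the entire corpus with perturbed labels. The stopped bound then follows from an inequality valid for every query order, together with the sign of one cross term. The finite-population calibration inequality used in the original analysis is not needed, because the size of the unread set already supplies the correction factor. We also derive the accompanying completion and label-cost guarantees.

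## 1 INTRODUCTION

Deciding whether a corpus mean exceeds a threshold can require many expensive labels. Predictions available for every item can lower this cost when a labeled sample corrects their errors (Angelopoulos et al., 2023). If the predictions must themselves be combined using that sample, the analysis has to pay for learning the combination.

*Foveal Search* (Anonymous, n.d.; hereafter FS) gives such an analysis for a corpus of $N$ items with proxy rank $r$. Its main result, Theorem 1, compares the learner's cumulative evidence variance with the residual variance of the best fixed combination. At any stopping time, the expected excess is at most $(1+r\lceil\log_2N\rceil)/4$. FS first establishes a finite-population calibration inequality for each fit, then sums nonnegative fitting excesses along a complete permutation. How much of this does the theorem require?

We show that the calibration inequality can be bypassed. A fit based on $k$ labels is the projection of the full centered label vector, plus a perturbation $\varepsilon_k$, onto a fixed convex set. Completing a square bounds its excess residual variance by $\|\varepsilon_k\|^2$. Every query using that fit pays at most the fraction $1-k/N$ of this amount, since at least $k$ items have been read. The only sampling estimate left is $\mathbb E\|\varepsilon_k\|^2\le\mathbb E\|\varepsilon_1\|^2/k$, the value for independent draws.

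The whole proof is Appendix A. It uses no lemma from FS and no external statistical result. Its ingredients are classical and are credited in Section 5; our contribution is the shorter route through them. We know of no earlier proof besides that of FS. Its appendices were unavailable to us, so our comparison is with the argument laid out in its Section 4.2.

## 2 PROBLEM FORMULATION

Fix $N\ge2$ items with labels $y_i\in\{0,1\}$ and known proxies $z_i\in[0,1]^m$. Let $\mu$ and $\bar z$ be their corpus means. Given $\tau,\delta\in(0,1)$, the task is to determine $a=\mathbf 1\{\mu>\tau\}$ with error probability at most $\delta$.

Labels are revealed along a uniformly random permutation $I_1,\dots,I_N$, and $\mathcal F_t$ is the history after $t$ queries. Before query $t$, the unread set is $U_t=\{I_t,\dots,I_N\}$, of size $n_t=N-t+1$. As in FS, we define fits and corrections along the whole permutation, whether or not the procedure has stopped. We write $\operatorname{Var}_U$ for variance under the uniform law on $U$, and $\bar z_U$ for the proxy mean on $U$.

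## 3 FOVEAL SEARCH

This section recalls the procedure of FS. The main theorem needs only (1)–(4).

### 3.1 Fitting Proxy Weights

Put $x_i=z_i-\bar z$ and

$$
G=\frac1N\sum_i x_ix_i^\top,\qquad b=\frac1N\sum_i x_iy_i,\qquad \sigma^2(\beta)=\frac1N\sum_i(y_i-\mu-\beta^\top x_i)^2. \tag{1}
$$

Weights lie in $\mathcal K=\{\beta:\|\beta\|_1\le R\}$, where $R\ge1$. At each checkpoint $k\in\mathcal T_N=\{1,2,4,\dots\}\cap[1,N-1]$, the learner computes

$$
\widehat b_k=\frac1k\sum_{s\le k}x_{I_s}\bigl(y_{I_s}-\tfrac12\bigr),\qquad
\widehat\beta_k\in\operatorname*{arg\,min}_{\beta\in\mathcal K}\{\beta^\top G\beta-2\widehat b_k^\top\beta\}. \tag{2}
$$

The first query uses $\beta_1=0$. Queries $k<t\le\min(2k,N)$ use $\beta_t=\widehat\beta_k$.

### 3.2 Accumulating Evidence

Query $t$ produces the correction

$$
D_t=\frac1N\Bigl(\sum_{s<t}y_{I_s}+n_ty_{I_t}\Bigr)-\tau-\frac{n_t}N\,\beta_t^\top(z_{I_t}-\bar z_{U_t}). \tag{3}
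$$

Given $\mathcal F_{t-1}$, the weights are fixed and $I_t$ is uniform on $U_t$. Therefore

$$
\mathbb E[D_t\mid\mathcal F_{t-1}]=\mu-\tau,\qquad
v_t:=\operatorname{Var}(D_t\mid\mathcal F_{t-1})=\Bigl(\frac{n_t}N\Bigr)^2\operatorname{Var}_{U_t}(y_i-\beta_t^\top x_i). \tag{4}
$$

The decision rule combines several components. Component $c$ forms $D_{c,t}$ as in (3), with its own predictable weights, and tracks

$$
W_{c,t}^\pm=\prod_{s\le t}(1\pm\lambda_{c,s}^\pm D_{c,s}).
$$

The fractions $\lambda^\pm_{c,s}\ge0$ are predictable and keep every factor nonnegative. Let $M_t^\pm$ be fixed convex combinations of these products. The procedure answers $1$ when $M_t^+\ge2/\delta$ and $0$ when $M_t^-\ge2/\delta$, checking the positive side first. If the observed labels already determine $a$, it returns $a$. A numerical failure triggers a census.

Components indexed by $j$ use the learned weights $\beta_t$ and a constant fraction with $0<\lambda_j(1+R)<1/2$. Their one-sided mixture weights are $p_j>0$.

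FS allows conservative rounding, measured by $\zeta\in\{0,1\}$. We take this to mean two things. A statistical verdict requires the exact mixture to reach $2/\delta$. A run without failure has stopped by time $t$ if $p_jW^\pm_{j,t}\ge2e^\zeta/\delta$ for some $j$. Exact arithmetic satisfies both with $\zeta=0$. Theorem 1 does not involve this convention.

## 4 THEORETICAL ANALYSIS

We keep the numbering of FS, to which the results are due. Our statement of Theorem 1 adds the pathwise bound that the proof produces. Appendix A proves Theorem 1, and Appendix B proves the rest.

### 4.1 Error Control

Correctness depends only on the conditional mean in (4).

**Proposition 1 (Validity).** *The procedure uses $T\le N$ labels, and its verdict satisfies $\mathbb P(\widehat a\ne a)\le\delta$.*

The quality of the fit matters through the variances $v_t$, which we bound next.

### 4.2 Calibration Through Stopping

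Let $\beta_*$ minimize $\sigma^2$ over $\mathcal K$. Write $\sigma_*^2=\sigma^2(\beta_*)$, $r=\operatorname{rank}G$, and $G^\dagger$ for the Moore–Penrose inverse. Define

$$
\begin{gathered}
\chi=\frac r4-b^\top G^\dagger b,\qquad \Delta_0=\mu(1-\mu)-\sigma_*^2,\\
\Xi_N=\sum_{k\in\mathcal T_N}\frac{\min(k,N-k)(N-k)}{k(N-1)},\qquad B_N=\Delta_0+\chi\,\Xi_N.
\end{gathered} \tag{5}
$$

**Theorem 1 (Stopped calibration).** *For the learner (2), there is a random variable $Z\ge0$ with $\mathbb E Z\le B_N$ such that, for every query order and every $1\le\ell\le N$,*

$$
\sum_{t\le\ell}v_t\le\sigma_*^2\sum_{t\le\ell}\frac{n_t}N+Z. \tag{6}
$$

*Consequently, every random time $1\le T\le N$, and in particular every stopping time, satisfies*

$$
\boxed{\mathbb E\sum_{t=1}^Tv_t\le\sigma_*^2\,\mathbb E T+B_N\le\sigma_*^2\,\mathbb E T+\frac{1+r\lceil\log_2N\rceil}4.} \tag{7}
$$

FS reaches (7) through its inequality (11),

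$$
\mathbb E[\sigma^2(\widehat\beta_k)-\sigma_*^2]\le\frac{N-k}{k(N-1)}\,\chi.
$$

Our proof needs only $\chi/k$. The remaining factor comes from the count $n_t/N\le(N-k)/(N-1)$ for $t>k$. We never compute the covariance matrix of $\widehat b_k$. Working with fitted vectors in $\mathbb R^N$ also means that singular $G$ and nonunique minimizers need no separate treatment.

### 4.3 Completion by a Deadline

Let $T_0,\widehat a_0$ be the label count and verdict with exact fits and no numerical failure. Assume $d=|\mu-\tau|>0$, and put

$$
Q_t=\sigma_*^2\Bigl(t-\frac{t(t-1)}{2N}\Bigr)+B_N,\qquad h_j=\log\frac2{\delta p_j}+\zeta,\qquad \kappa_j=\frac{\lambda_j}{1-\lambda_j(1+R)}.
$$

Taking expectations in (6) gives $\mathbb E\sum_{s\le t}v_s\le Q_t$.

**Theorem 2 (Completion).** *Let $1\le t<N$ and $0<\eta<1$. Suppose some component $j$ satisfies*

$$
t\log(1+\lambda_jd)\ge h_j+\frac{\kappa_j^2Q_t}{2\eta}+\kappa_j\sqrt{\frac{1-\eta}\eta Q_t}. \tag{8}
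$$

*Then $\mathbb P(T_0>t)\le\eta$ and $\mathbb P(\widehat a_0=a,\ T_0\le t)\ge\max(0,1-\delta-\eta)$.*

### 4.4 Expected Label Cost

Applying (7) at the procedure's own stopping time bounds its mean cost.

**Theorem 3 (Expected cost).** *For every component $j$ with $c_j:=\lambda_jd-\lambda_j^2(d^2+\sigma_*^2)>0$,*

$$
\boxed{\mathbb E T_0\le\min\{N,C_j\},\qquad C_j=\frac{\log\frac2{\delta p_j}+\log\frac32+1+\lambda_j^2B_N}{c_j}.} \tag{9}
$$

**Corollary 1 (Savings).** *If numerical failure has probability at most $\nu$, the error probability is at most $\delta$ and*

$$
\mathbb E[N-T]\ge N-\min\Bigl\{N,\ \min_{j:c_j>0}C_j+N\nu\Bigr\},
$$

*where an empty minimum is $+\infty$.*

## 5 RELATED WORK

The proof draws on constrained least squares and elementary sampling theory. We identify what is borrowed from each, and from FS.

**Least squares over convex sets.** Rigollet and Tsybakov (2007, Theorem 2.2) study a density aggregate of the same form as (2): it minimizes a known quadratic minus an empirical linear term over a convex set. Their remainder is four times the unconstrained one, which would not give the constant in (7). Bellec (2018, Proposition 2.1) obtains constant one for regression over a closed convex set. The geometric inequality in our Step 2 is a weaker form of that result, and its proof is Bellec's inequality (2.3) with the square completed. Representing the sample fit by perturbed labels puts (2) in this setting.

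**Sampling without replacement.** Sampling without replacement gives a sample mean no more variance than independent sampling. This is classical, and Hoeffding (1963) proves the comparison for all continuous convex functions. Step 1 includes the usual cross-term argument for the squared norm. Retaining those cross terms would recover inequality (11) of FS.

**Sequential inference with side information.** Waudby-Smith and Ramdas (2024) develop betting tests for bounded means, including finite populations. Shekhar et al. (2023) incorporate control variates into sequential audits. From FS we take the complete-permutation device and the use of $(y_i-\frac12)^2=\frac14$. The weight $n_t/N$ already appears on the benchmark term of its $Q_t$; we apply it to the learning term too. Appendix B uses standard arguments in the styles of Ville, Cantelli, and Wald, and we claim no novelty for it.

## 6 CONCLUSION

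We proved the stopped calibration bound for Foveal Search by treating sample fits as full-corpus fits to perturbed labels. A trace bounds the perturbation, a completed square bounds its effect, and a count of unread items supplies the finite-population factor. The resulting inequality holds on every query order, so it applies at any random time. The completion and cost guarantees follow with their constants unchanged.

## AI USE STATEMENT

An AI model wrote this note, including its proofs. They have not been checked by an independent reviewer or a proof assistant.

## REFERENCES

Anastasios N. Angelopoulos, Stephen Bates, Clara Fannjiang, Michael I. Jordan, and Tijana Zrnic. Prediction-powered inference. *Science*, 382(6671):669–674, 2023.

Anonymous. Foveal Search: Learning proxy combinations for certified corpus decisions. Research manuscript, n.d.

Pierre C. Bellec. Sharp oracle inequalities for least squares estimators in shape restricted regression. *The Annals of Statistics*, 46(2):745–780, 2018. arXiv:1510.08029; numbering refers to the arXiv version.

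Wassily Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

Philippe Rigollet and Alexandre B. Tsybakov. Linear and convex aggregation of density estimators. *Mathematical Methods of Statistics*, 16(3):260–280, 2007. arXiv:math/0605292.

Shubhanshu Shekhar, Ziyu Xu, Zachary C. Lipton, Pierre J. Liang, and Aaditya Ramdas. Risk-limiting financial audits via weighted sampling without replacement. arXiv:2305.06884, 2023.

Jean Ville. *Étude critique de la notion de collectif*. Gauthier-Villars, 1939.

Ian Waudby-Smith and Aaditya Ramdas. Estimating means of bounded random variables by betting. *Journal of the Royal Statistical Society Series B*, 86(1):1–27, 2024.

## A PROOF OF THEOREM 1

Give $\mathbb R^N$ the inner product $\langle f,g\rangle=f^\top g/N$ and its norm. Let $X$ have rows $x_i^\top$, and put $u=y-\mu\mathbf 1$, so that $\sigma^2(\beta)=\|u-X\beta\|^2$. The matrix $P=XG^\dagger X^\top/N$ is the orthogonal projector onto the column space of $X$. It satisfies $\operatorname{tr}P=r$, $P\mathbf 1=0$, and $\|Py\|^2=b^\top G^\dagger b$.

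**Step 1: The perturbation is small.** With $e_i$ the $i$th coordinate vector, define

$$
g_i=N\bigl(y_i-\tfrac12\bigr)Pe_i,\qquad \xi_i=g_i-Py,\qquad \varepsilon_k=\frac1k\sum_{s\le k}\xi_{I_s}.
$$

Over the corpus, $g_i$ has mean $Py$, and $\|g_i\|^2=NP_{ii}/4$ has mean $r/4$. Hence the $\xi_i$ sum to zero and have mean squared norm $r/4-\|Py\|^2=\chi$. In particular, $0\le\chi\le r/4$.

For $s'\ne s$, the zero sum gives $\mathbb E[\xi_{I_{s'}}\mid I_s]=-\xi_{I_s}/(N-1)$. Every cross term in $\mathbb E\|\varepsilon_k\|^2$ is therefore nonpositive, and

$$
\mathbb E\|\varepsilon_k\|^2\le\chi/k. \tag{10}
$$

**Step 2: The fit projects the perturbed labels.** We have $\langle g_i,X\beta\rangle=(y_i-\frac12)x_i^\top\beta$, while $u-Py=u-Pu$ is orthogonal to $X\beta$. Thus $\langle u+\varepsilon_k,X\beta\rangle=\widehat b_k^\top\beta$. The objective in (2) is therefore $\|u+\varepsilon_k-X\beta\|^2$, up to a term free of $\beta$.

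So $f=X\widehat\beta_k$ is the point of the convex set $X\mathcal K$ nearest to $u+\varepsilon_k$. Moving from $f$ toward $f_*=X\beta_*$ cannot decrease that distance, which gives $\langle u+\varepsilon_k-f,\,f_*-f\rangle\le0$. Expanding squares shows that

$$
\|u-f\|^2=\|u-f_*\|^2+\|\varepsilon_k\|^2-\|\varepsilon_k+f_*-f\|^2+2\langle u+\varepsilon_k-f,\,f_*-f\rangle.
$$

The last two terms are nonpositive, so

$$
\sigma^2(\widehat\beta_k)\le\sigma_*^2+\|\varepsilon_k\|^2. \tag{11}
$$

**Step 3: Sum over queries.** A variance is at most the mean square about any constant. By (4),

$$
v_t\le\frac{n_t}{N^2}\sum_{i\in U_t}(y_i-\mu-\beta_t^\top x_i)^2\le\frac{n_t}N\,\sigma^2(\beta_t).
$$

The first query has $\sigma^2(\beta_1)=\sigma_*^2+\Delta_0$, where $0\le\Delta_0\le1/4$ because $0\in\mathcal K$. The fit at checkpoint $k$ serves $\min(k,N-k)$ queries, each with $n_t\le N-k$. By (11), inequality (6) holds with

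$$
Z=\Delta_0+\sum_{k\in\mathcal T_N}\min(k,N-k)\,\frac{N-k}N\,\|\varepsilon_k\|^2.
$$

By (10), $\mathbb E Z\le\Delta_0+\chi\Xi_N=B_N$. Setting $\ell=T$ in (6), using $n_t\le N$, and taking expectations gives the first inequality in (7). The second holds because $\Delta_0\le1/4$, $\chi\le r/4$, and $\Xi_N$ has $\lceil\log_2N\rceil$ terms, each at most one. ∎

## B PROOFS OF THE DECISION GUARANTEES

### B.1 Proof of Proposition 1

Ville's (1939) inequality states that a nonnegative supermartingale starting at $1$ ever reaches $x>0$ with probability at most $1/x$. Verdicts determined by the observed labels, including those after a census, are correct, and one is available by time $N$.

If $\mu\le\tau$, an error requires $M^+$ to reach $2/\delta$. The mean identity in (4) holds for every component, so $M^+$, stopped when betting ends, is a nonnegative supermartingale starting at $1$. The error probability is thus at most $\delta/2$. If $\mu>\tau$, apply the same argument to $M^-$. ∎

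### B.2 Proof of Theorem 2

Fix $j$ and drop it from the notation. Put

$$
Y_s=\operatorname{sign}(\mu-\tau)D_s,\qquad L_t=\sum_{s\le t}\log(1+\lambda Y_s).
$$

By (4), $Y_s$ has conditional mean $d$ and conditional variance $v_s$. The first term of (3) lies in $[0,1]$ and the last has absolute value at most $R$, so $|Y_s|\le1+R$. The stopping rule gives

$$
L_t<h\quad\text{on }\{T_0>t\}. \tag{12}
$$

On $[-1-R,1+R]$, the second derivative of $x\mapsto\log(1+\lambda x)$ is at least $-\kappa^2$. Taylor expansion at $d$ yields

$$
L_t\ge t\log(1+\lambda d)+\alpha S-\tfrac12\kappa^2H,
$$

where $S=\sum_{s\le t}(Y_s-d)$, $H=\sum_{s\le t}(Y_s-d)^2$, and $\alpha=\lambda/(1+\lambda d)\le\kappa$. Martingale differences are orthogonal, so $\mathbb E S=0$ and $\mathbb E S^2=\mathbb E H\le Q_t$.

Let $A=\{T_0>t\}$, and suppose $q=\mathbb P(A)>0$. Cauchy–Schwarz gives

$$
|\mathbb E[S\mathbf 1_A]|=|\mathbb E[S(\mathbf 1_A-q)]|\le\sqrt{Q_t\,q(1-q)}.
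$$

Averaging the Taylor bound over $A$ and using (12), we obtain

$$
t\log(1+\lambda d)<h+\frac{\kappa^2Q_t}{2q}+\kappa\sqrt{\frac{1-q}qQ_t}.
$$

The right side is nonincreasing in $q$, so (8) forces $q<\eta$. A union bound with Proposition 1 gives the second claim. ∎

### B.3 Proofs of Theorem 3 and Corollary 1

Keep the notation of B.2. No stopping condition holds at time zero, so $T_0\ge1$. By (12) and $|\lambda Y_s|<1/2$, we have $L_{T_0}\le h+\log\frac32$.

For $|x|\le1/2$, we have $\log(1+x)\ge x-x^2$. Since $\{T_0\ge s\}\in\mathcal F_{s-1}$, conditioning each summand and applying (7) gives

$$
h+\log\tfrac32\ \ge\ \mathbb E L_{T_0}\ \ge\ \mathbb E\sum_{s\le T_0}\bigl\{\lambda d-\lambda^2(d^2+v_s)\bigr\}\ \ge\ c\,\mathbb E T_0-\lambda^2B_N.
$$

Together with $\zeta\le1$ and $T_0\le N$, this proves (9).

Finally, $T=T_0$ unless a numerical failure occurs, and always $T\le N$. Hence $\mathbb E T\le\min\{N,\mathbb E T_0+N\nu\}$. Corollary 1 follows from (9) and Proposition 1. ∎
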